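# The Minimax Cost of a Short Training Window for Anomaly Detection in Compressed Gaussian Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subspace detectors learn normal network traffic from a window of $L$ snapshots, and this window sets their time resolution. Pham, Saha, Lazarescu and Venkatesh argued that compressing $N$ links to $M$ measurements shortens the necessary window from about $N$ to about $M$. We determine how much further it can be shortened for independent zero-mean Gaussian snapshots and anomalies at the critical energy scale. Given a principal dimension $K<L$, we construct a detector whose false alarm rate is exactly nominal for every covariance of rank above $K$. Let $L\to\infty$ with $K/L\to\kappa<1$ and $L=o(M)$. Against isotropic anomalies, the detector retains at least the fraction $1-\kappa$ of the standardized signal of the residual statistic that knows the covariance. This needs no eigenvalue gap, no strong principal components and no white noise. In the rank-$K$ plus white noise model with $K=o(M)$, we prove that no detector has a better worst case, whatever the fixed sensing matrix. The main tool is a sharp lower bound on the free Fisher information of a Gram matrix.

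## I. Introduction

A network monitor must learn what normal traffic looks like before it can report an anomaly. Traffic drifts, so the training window should be short. However, a short window gives a poor estimate of the covariance matrix, which can spoil both the false alarm rate and the detection rate.

Pham et al. [1] compress each snapshot of $N$ links to $M$ measurements. They then remove $K$ principal components and threshold the remaining energy. One benefit they claim is finer time resolution, because the sample covariance has full rank once $L>M$ rather than $L>N$ [1, Sec. IV-C]. The claim is supported by an informal argument and by simulation. It leaves open how short the window can be, and whether compression is needed to shorten it.

We answer both questions asymptotically. In the Gaussian traffic model of [1] with $K=o(M)$, the energy that an isotropic anomaly needs for a prescribed worst-case detection rate is an explicit constant times

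$$
\sigma^2\sqrt{2N}\;\cdot\;\sqrt{\frac NM}\;\cdot\;\frac{L}{L-K}. \tag{1}
$$

The first factor is the cost with full data and known covariance, the second is the cost of compression, and the third is the cost of the window. Thus a window of $2K$ snapshots costs a factor of two, however large the network is. Compression does not reduce this factor.

The lower bound in (1) comes from very strong traffic and has a short proof. Our main contribution is a single detector that attains the same factor for *every* covariance. This includes covariances whose principal components are too weak, or too close together, to be estimated from the window. The detector does not estimate a subspace. It weights the eigenvectors of a small Gram matrix by a smoothed Hilbert transform of its spectrum.

Section II reviews earlier work and Section III formulates the problem. Section IV presents the detector and the theorems, Section V evaluates (1) on an example, and Section VI concludes. The longer proofs are in the appendices.

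## II. Related Work

Lakhina et al. [2] introduced residual subspace detection for network traffic, using the threshold of Jackson and Mudholkar [3]. The closest theoretical work on its compressed version is by Ding and Kolaczyk [4]. They compute the power after a Gaussian projection, assuming a fixed number of sufficiently strong components and a white residual. Their result for an estimated covariance requires $L\ge M$, and they pose the case $L\ll M$ as a question [4, Thm. 4 and Sec. V]. Sharan et al. [5] approximate the anomaly scores of a given data matrix by sketching, which does not address the error caused by a short window.

Aoshima and Yata [6] correct high-dimensional mean tests for a fixed number of strong, separated components. Li et al. [7] choose a ridge regularization by its local power when the dimension is proportional to the sample size. Here the number of components may be proportional to the window length, their strengths are arbitrary, and the dimension may be arbitrarily larger than the window.

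Loss factors of the form $1-K/L$ are familiar in adaptive radar. They go back to Reed, Mallett and Brennan [8] and, for strong low-rank interference, to Kirsteins and Tufts [9]. Those works concern filtering for a known signal direction. Our lower bound rests on the same beta-distributed loss.

We borrow several techniques. Exact calibration by rotational symmetry is the principle of spherical and rotation tests [10], [11]. Smoothed Hilbert transforms of a spectrum are used for matrix estimation in [12], [13]. Free Fisher information is due to Voiculescu [14]. Our limiting spectrum obeys an equation of Marchenko–Pastur type [15], whose domain we describe in the manner of Biane [16]. Appendix 4 uses the coherent state argument of Berezin and Lieb [17], [18]. To our knowledge, the area formula (12), the inequality (13) and the resulting guarantee for all covariances are new.

## III. Background and Problem Identification

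### A. Residual detection with a known covariance

The monitor sees $\mathbf y_i=\Phi\mathbf x_i\in\mathbb R^M$. Uncompressed data correspond to $\Phi=I$. Put $n=L+1$. We assume that

$$
\mathbf y_1,\dots,\mathbf y_L\sim\mathcal N(0,\Sigma),\qquad \mathbf y_n\sim\mathcal N(\mathbf a,\Sigma)
$$

are independent, and we test $\mathbf a=0$. Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\Sigma$. For $K\ge1$, write

$$
\theta_1=\sum_{j>K}\lambda_j,\qquad \theta_2=\sum_{j>K}\lambda_j^2 .
$$

Let $F$ be the standard normal distribution function. Fix a false alarm rate $\beta\in(0,1)$ and put $c_\beta=F^{-1}(1-\beta)$.

The squared prediction error (SPE) is the energy of $\mathbf y_n$ outside the top $K$ eigenvectors of $\Sigma$. Under normal traffic it has mean $\theta_1$ and variance $2\theta_2$. An anomaly in the residual subspace raises its mean by

$$
\gamma=\|\mathbf a\|^2/\sqrt{2\theta_2}
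$$

standard deviations. We call $\gamma$ the standardized signal, and the *critical scale* is the one at which $\gamma$ is a positive constant. If $\lambda_{K+1}^2=o(\theta_2)$, the central limit theorem gives the limiting power $F(\gamma-c_\beta)$. This is our benchmark.

### B. The difficulty with short windows

The following first-order calculation is only motivation and is not used later. Take $K$ very strong components and white noise of variance $\sigma^2$, and estimate the subspace by PCA. Normal traffic then leaks into the estimated residual, and the SPE of a new snapshot behaves like

$$
\sigma^2\left(1+\chi^2_K/\chi^2_{L-K+1}\right)\chi^2_{M-K}
$$

with independent chi-square variables. When $L$ is of order $K$, the leak fluctuates by about $\sigma^2M/\sqrt K$. For $K\ll M$ this swamps an anomaly of critical energy $\sigma^2\sqrt M$. We therefore change the statistic as well as its threshold.

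## IV. Proposed Approach and Analysis

### A. Design of the statistic

Let $Y=[\mathbf y_1,\dots,\mathbf y_n]$, including the snapshot under test. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $G=Y^TY$. Denote by $\hat s(G)$ the standard deviation of the list $\mu_{K+1},\dots,\mu_n$, with divisor $n-K$. For a smoothing parameter $\delta>0$, define

$$
\eta=\delta\,\hat s(G),\qquad
f(x)=\frac2n\sum_{k=1}^n\frac{x-\mu_k}{(x-\mu_k)^2+\eta^2},\qquad
T=\mathbf e_n^Tf(G)\,\mathbf e_n . \tag{2}
$$

The dimension $K$ enters only through the bandwidth $\eta$. Computing $T$ takes $O(ML^2+L^3)$ operations.

### B. Anomaly detection

Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^n$. The detector raises an alarm when $T$ exceeds the upper $\beta$-quantile of $\sum_j f(\mu_j)u_j^2$, computed with the observed eigenvalues held fixed.

**Lemma 1.** *If $K<L$ and $\theta_2>0$, the false alarm rate is exactly $\beta$, for every $M$, $\Sigma$ and $\delta$.*

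*Proof.* Almost surely $G$ has more than $K$ nonzero eigenvalues, all distinct. Hence $\eta>0$ and $f(\mu_1)>0>f(\mu_n)$, so the reference distribution is continuous. When $\mathbf a=0$, the matrices $Y$ and $YO$ have the same law for an independent Haar orthogonal $O$. Given the eigenvalues, $T$ therefore has exactly the reference distribution. ∎

### C. Analysis for arbitrary covariance

All limits are along sequences of problems in which $M$, $K$, $\Sigma$ and $\mathbf a$ may vary with $L$.

**Theorem 1.** *Let $L\to\infty$ and $K/L\to\kappa\in[0,1)$, and let $\Sigma$ be any covariance with $\theta_2>0$. Suppose that the deterministic anomaly $\mathbf a$ satisfies*

$$
\frac{\|\mathbf a\|^2}{\sqrt{2\theta_2}}\to\gamma\in(0,\infty),\qquad
\omega:=\frac1{\sqrt L}+\frac{\sqrt L\;\mathbf a^T\Sigma\mathbf a}{\theta_2}\to0 . \tag{3}
$$

*If $\delta\to0$ and $\omega/\delta^3\to0$, then*

$$
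\liminf\Pr(\text{alarm})\ \ge\ F\big((1-\kappa)\gamma-c_\beta\big). \tag{4}
$$

The second condition in (3) asks that the anomaly lie in directions where normal traffic varies little. For a white residual and an anomaly in the residual subspace, it reduces to $L=o(M)$. For an anomaly with a random direction, $L=o(M)$ suffices for every covariance.

**Corollary 1.** *Let $L\to\infty$, $K/L\to\kappa\in[0,1)$ and $L=o(M)$, and take $\delta=1/\log\min(L,M/L)$. Let $\Sigma$ be any covariance with $\theta_2>0$. If $\mathbf a\sim\mathcal N(0,\alpha I_M)$ is independent of the traffic and $M\alpha/\sqrt{2\theta_2}\to\gamma\in(0,\infty)$, then (4) holds.*

*Remarks:* To first order, the anomaly raises one diagonal entry of $G$. The visibility of this change is governed by the free Fisher information $\frac{4\pi^2}{3}\int\rho^3$, where $\rho$ is the limiting spectral density of the normalized Gram matrix. This density has no closed form in general. A conformal change of variables nevertheless turns the information into an explicit area integral. Averaging over semicircles then bounds the loss caused by each principal component, whatever its strength, by the loss caused by an infinitely strong one.

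### D. Temporal analysis in the compressed domain

We now take the model of [1] with Gaussian traffic:

$$
\mathbf x_i\sim\mathcal N(0,AA^T+\sigma^2I_N),\qquad A\in\mathbb R^{N\times K}\ \text{unknown}.
$$

An anomaly adds an independent $\mathcal N(0,(\mathcal E/N)I_N)$ vector to $\mathbf x_n$, so its expected energy is $\mathcal E$. A detector is any possibly randomized test based on $\Phi\mathbf x_1,\dots,\Phi\mathbf x_n$. It may know $\Phi$, $K$, $\sigma$ and $\mathcal E$. Among detectors with false alarm rate at most $\beta$ for every $A$, let $P^*$ be the supremum of the worst-case power over $A$.

**Theorem 2.** *Let $\Phi$ be any deterministic $M\times N$ matrix of rank $M$. Suppose that $L,M\to\infty$, $K=o(M)$, $K/L\to\kappa\in[0,\infty]$ and*

$$
\frac{\mathcal E\sqrt M}{\sqrt2\,\sigma^2N}\to\gamma\in(0,\infty).
$$

*Then*

$$
P^*\to F\big((1-\kappa)_+\gamma-c_\beta\big).
$$

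*Remarks:* For $\kappa<1$, limiting power $p\in(\beta,1)$ requires exactly $c_\beta+F^{-1}(p)$ times the energy (1). For $\kappa\ge1$, no detector beats random guessing in the worst case at this scale. The window has no asymptotic cost precisely when $L/K\to\infty$. Since Corollary 1 attains the limit, the constant $1-\kappa$ in (4) cannot be improved by any detector.

## V. A Numerical Comparison

We report no experiments and only evaluate the asymptotic formula. The shortest window in the temporal experiment of [1] has $N=500$, $M=118$, $K=4$ and $L=100$. The window factor in (1) is then $100/96\approx1.04$, while the compression factor is $\sqrt{500/118}\approx2.06$.

This does not contradict the advantage for compression observed in [1], which compares two particular detectors. It suggests that the advantage reflects how those detectors use a short window, rather than a shortage of information in the window.

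## VI. Conclusion

For Gaussian traffic and isotropic anomalies at the critical scale, a window with $K<L\ll M$ costs asymptotically at most a factor $L/(L-K)$ in energy, for every covariance. In the low-rank plus white noise model this factor is unavoidable and is the same for every sensing matrix.

We have not treated dependent or non-Gaussian snapshots, or anomalies with $\gamma\to\infty$. The proof also gives a larger, spectrum-dependent constant, namely the square root of (12). We leave open whether it is optimal for each individual spectrum.

## Appendix 1: Standard Facts

We use Weyl's inequalities, the Efron–Stein inequality and the following facts. See [19] for F1 and F2, and [20] for F3.

**F1 (Hoffman–Wielandt).** The Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance.

**F2.** A symmetric perturbation of rank $k$ changes $\operatorname{tr}(z-H)^{-1}$ by at most $k/\operatorname{Im}z$. For measures of mass at most one, vague convergence is equivalent to pointwise convergence of the Cauchy transforms on the upper half-plane $\mathbb C^+$.

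**F3.** For $k\le n$, the least singular value of an $n\times k$ standard Gaussian matrix is at least $\sqrt n-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$.

**F4.** For $\mathbf u$ uniform on the sphere, $\sum c_ju_j^2$ has mean $m=\frac1n\sum c_j$ and variance $\frac{2}{n(n+2)}\sum|c_j-m|^2$. If the $c_j$ are real, $m=0$ and $\max c_j^2/\sum c_j^2\to0$, the standardized sum is asymptotically normal. This follows by writing $\mathbf u$ as a normalized Gaussian vector and applying Lindeberg's theorem.

## Appendix 2: Proof of Theorem 1

It suffices to prove (4) along some subsequence of any given subsequence, so we pass to subsequences freely.

### Step 1. Normalization

Write $Y=X+\mathbf a\mathbf e_n^T$. Then $X^TX=\sum_j\lambda_j\mathbf z_j\mathbf z_j^T$ with independent $\mathbf z_j\sim\mathcal N(0,I_n)$. Put $s_j=\lambda_j\sqrt{n/\theta_2}$, so that $\sum_{j>K}s_j^2=n$. Define

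$$
H=\frac{X^TX-\theta_1I}{\sqrt{n\theta_2}}=B+W,
$$

$$
B=\frac1n\sum_{j\le K}s_j\mathbf z_j\mathbf z_j^T,\qquad
W=\frac1n\sum_{j>K}s_j(\mathbf z_j\mathbf z_j^T-I).
$$

Direct calculation gives $\mathbb E\|W\|_F^2=n+1$.

Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $H$. The matrix $B$ is positive semidefinite with rank at most $K$. For $j>K$, therefore, $h_j$ lies between the $j$th and the $(j-K)$th eigenvalue of $W$. Treating positive and negative $h_j$ separately gives

$$
\sum_{j>K}h_j^2\le\|W\|_F^2 . \tag{5}
$$

Along a subsequence we have weak limits on the compact interval $[0,\infty]$,

$$
\frac1n\sum_{j\le K}\delta_{s_j}\to\nu,\qquad
\frac1n\sum_{j>K}s_j^2\,\delta_{s_j}\to\tau ,
$$

where $\delta_s$ is the point mass at $s$. The masses of $\nu$ and $\tau$ are $\kappa$ and $1$. We may also assume that the expected spectral distribution of $H$ converges vaguely to a measure $\rho$. By (5), $\rho$ has mass at least $1-\kappa$. For $z\in\mathbb C^+$, put

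$$
R(z)=(z-H)^{-1},\qquad g_n(z)=\tfrac1n\operatorname{tr}R(z),\qquad g(z)=\int\frac{d\rho(x)}{z-x}.
$$

Then $\mathbb Eg_n\to g$ and $\operatorname{Im}g<0$.

### Step 2. The limiting equation

Fix $z$. Constants in this step may depend on it.

Resampling $\mathbf z_j$ changes $g_n$ by $O(1/n)$ when $j\le K$, by F2. When $j>K$, the resolvent identity bounds the change by $O(s_j/n)$ in $L^2$. The Efron–Stein inequality gives $\operatorname{Var}g_n=O(1/n)$. Hence $g_n(z)\to g(z)$ in probability, and the spectral distribution of $H$ tends vaguely to $\rho$ in probability.

Write $m=\mathbb Eg_n$ and $q_j=\mathbf z_j^TR\mathbf z_j/n$. Gaussian integration by parts gives

$$
(1-s_jm)\,\mathbb Eq_j=m+s_jr_j,\qquad
r_j=\mathbb E\big[(g_n-m)q_j+n^{-2}\mathbf z_j^TR^2\mathbf z_j\big].
$$

Substituting this into the expectation of $zg_n-1=\frac1n\operatorname{tr}(HR)$ yields

$$
zm-1=\frac1n\sum_{j\le K}\frac{s_jm}{1-s_jm}
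+\frac1n\sum_{j>K}\frac{s_j^2m^2}{1-s_jm}
+\frac1n\sum_j\frac{s_j^2r_j}{1-s_jm}. \tag{6}
$$

We show that the last term tends to zero. Let $|R|=(R^*R)^{1/2}$ and $\xi=|g_n-m|+1/(n\operatorname{Im}z)$. Then

$$
\mathbb E\xi^2=O(1/n),\qquad |r_j|\le\mathbb E\big[\xi\,\mathbf z_j^T|R|\mathbf z_j/n\big]=O(n^{-1/2}).
$$

Since $|1-s_jm|\ge|\operatorname{Im}m|/|m|$, the indices $j>K$ contribute $O(n^{-1/2})$. Since $s_j/|1-s_jm|\le1/|\operatorname{Im}m|$, the indices $j\le K$ contribute at most a constant times $\mathbb E[\xi\operatorname{tr}(|R|B)/n]$. This is also $O(n^{-1/2})$, because $B=H-W$ gives

$$
\frac1n\operatorname{tr}(|R|B)\le1+\frac{|z|+\|W\|_F/\sqrt n}{\operatorname{Im}z}.
$$

Dividing (6) by $m$ and taking limits, we obtain

$$
\Gamma(g(z))=z,\qquad
\Gamma(\zeta):=\frac1\zeta+\int\frac{s\,d\nu(s)}{1-s\zeta}+\int\frac{\zeta\,d\tau(s)}{1-s\zeta}. \tag{7}
$$

Integrands are extended to $s=\infty$ by continuity. The function $\Gamma$ is analytic in the lower half-plane, where

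$$
\operatorname{Im}\Gamma(\zeta)=\frac{|\operatorname{Im}\zeta|}{|\zeta|^2}\big(1-S(\zeta)\big),\qquad
S(\zeta):=\int\frac{s^2\,d\nu(s)}{|\zeta^{-1}-s|^2}+\int\frac{d\tau(s)}{|\zeta^{-1}-s|^2}. \tag{8}
$$

### Step 3. The bandwidth has the right scale

We claim that

$$
\hat s(H)=O_P(1),\qquad 1/\hat s(H)=O_P(1). \tag{9}
$$

The first bound follows from (5). For the second we distinguish two cases.

*Case 1: $\tau$ is not concentrated at $\infty$.* Suppose that $\rho$ has an atom of mass $p>0$ at $x$. Then $i\varepsilon g(x+i\varepsilon)\to p$ as $\varepsilon\downarrow0$. By (7) and (8), $S(g(x+i\varepsilon))\to1-p$. Fatou's lemma gives

$$
1-p\ge\nu((0,\infty])+\int s^{-2}d\tau(s). \tag{10}
$$

If $\nu(\{0\})>0$, then $s_{K+1}\to0$, so $\tau$ is concentrated at zero and the right side is infinite. Otherwise the first term equals $\kappa$ and the second is positive. Thus every atom has mass below $1-\kappa$.

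Consequently, for some $c>0$, every closed interval of length $c$ has $\rho$-mass at most $1-\kappa-c$. The mean of $h_{K+1},\dots,h_n$ is $O_P(1)$ by (5). If $\hat s(H)^2\le c^3/8$, Chebyshev's inequality puts all but $cn/2$ of these eigenvalues in the interval of length $c$ centered at their mean. By vague convergence, this event has probability tending to zero.

*Case 2: $\tau$ is concentrated at $\infty$.* There are $C_n\to\infty$ such that the indices $j>K$ with $s_j>C_n$ carry $n-o(n)$ of the sum $\sum_{j>K}s_j^2$. Their number $k$ is at most $n/C_n^2=o(n)$. Put

$$
B_1=\frac1n\sum_{j\le K+k}s_j\mathbf z_j\mathbf z_j^T .
$$

Up to a multiple of $I$, the matrix $H-B_1$ has squared Frobenius norm $o_P(n)$. By F1, $\hat s(H)=\hat s(B_1)+o_P(1)$.

By F3 there is $c>0$ such that, with probability tending to one, the $j$th eigenvalue of $B_1$ is at least $cs_j$ for every $j\le K+k$. The remaining eigenvalues vanish. A list with a vanishing fraction of nonzero entries has variance $1-o(1)$ times its mean square. Hence $\hat s(B_1)\ge c-o_P(1)$, which proves (9).

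### Step 4. The information inequality

Put $v=-\operatorname{Im}g$ and

$$
\mathcal I(\varepsilon)=\frac4{3\pi}\int_{\mathbb R}v(x+i\varepsilon)^3\,dx .
$$

The function $v$ is harmonic, so the Laplacian of $v^3$ is $6v|g'|^2$. At height $\varepsilon$ we have

$$
v\le1/\varepsilon,\qquad |g'|\le v/\varepsilon,\qquad |g''|\le2v/\varepsilon^2,\qquad \int v\,dx\le\pi .
$$

These bounds justify differentiating under the integral, which gives $\mathcal I''(\varepsilon)=\frac8\pi\int v|g'|^2dx$. They also show that $\mathcal I(\varepsilon)$ and $\varepsilon\mathcal I'(\varepsilon)$ vanish at infinity. Integrating twice and using monotone convergence, we find

$$
\mathcal I(0+)=\frac8\pi\iint_{\mathbb C^+}(\operatorname{Im}z)\,v(z)\,|g'(z)|^2\,d^2z . \tag{11}
$$

Next we show that $g$ is a bijection from $\mathbb C^+$ onto

$$
\Omega=\{\zeta:\operatorname{Im}\zeta<0,\ S(\zeta)<1\}.
$$

By (7) and (8), $g$ is injective and maps into $\Omega$. As $1/\zeta$ moves vertically upward, $S$ decreases to $\nu(\{\infty\})<1$, uniformly for bounded $\operatorname{Re}(1/\zeta)$. Hence $\Omega$ is connected. The identity $g(\Gamma(\zeta))=\zeta$ holds on the open set $g(\mathbb C^+)$, and therefore on all of $\Omega$. This proves surjectivity.

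Substitute $\zeta=g(z)=re^{-i\phi}$ in (11). The Jacobian of $g$ is $|g'|^2$, and $\operatorname{Im}z$ is given by (8). This gives the area formula

$$
\mathcal I(0+)=\frac8\pi\int_0^\infty\!\!\int_0^\pi\big(1-S(re^{-i\phi})\big)_+\sin^2\phi\;d\phi\;r\,dr . \tag{12}
$$

For $0\le c<1$ we have $\sin\phi/|1-ce^{i\phi}|^2=\sum_{k\ge0}c^k\sin(k+1)\phi$. Orthogonality of the sines, with dominated convergence at $c=1$, gives

$$
\frac2\pi\int_0^\pi\frac{\sin^2\phi\,d\phi}{|r^{-1}e^{i\phi}-s|^2}=\min(r^2,s^{-2}).
$$

The average of $S(re^{-i\phi})$ under the probability density $\frac2\pi\sin^2\phi$ is therefore

$$
\int\min(r^2s^2,1)\,d\nu+\int\min(r^2,s^{-2})\,d\tau\ \le\ \kappa+r^2 .
$$

Applying Jensen's inequality to the positive part in (12), we conclude that

$$
\mathcal I(0+)\ge4\int_0^\infty(1-\kappa-r^2)_+\,r\,dr=(1-\kappa)^2 . \tag{13}
$$

From now on, $\eta=\delta\hat s(H)$ and $f$ are built from $H$ as in (2). Define

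$$
V=\frac1n\sum_kf(h_k)^2,\qquad
D=-\frac2n\sum_k\operatorname{Re}\big[g_n(h_k+i\eta)^2\big],\qquad J=2D-V .
$$

By (9), $\eta\to0$ in probability. Apply Lemma 2 of Appendix 4 at a fixed height $\varepsilon$. Bounded convergence on compact intervals of $x$ gives $J\ge\mathcal I(\varepsilon)-o_P(1)$. Letting $\varepsilon\downarrow0$ and using $D=(J+V)/2$, we obtain

$$
J\ge(1-\kappa)^2-o_P(1),\qquad D\ge\max\big(J/2,\sqrt{JV}\big). \tag{14}
$$

### Step 5. The effect of the anomaly

The decision of the detector is unchanged if $G$ is shifted by a multiple of $I$ or multiplied by a positive constant. Also, $X$ has the same law as $XO$ for an independent Haar orthogonal $O$. We may therefore replace $(G,\mathbf e_n)$ by $(H+\Delta,\mathbf u)$, where $\mathbf u$ is uniform on the sphere and independent of $X$, and

$$
\Delta=t\,\mathbf u\mathbf u^T+\mathbf u\mathbf w^T+\mathbf w\mathbf u^T,\qquad
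t=\frac{\|\mathbf a\|^2}{\sqrt{n\theta_2}},\qquad
\mathbf w=\frac{X^T\mathbf a}{\sqrt{n\theta_2}} .
$$

Here $t\sqrt{n/2}\to\gamma$ and $\mathbb E\|\mathbf w\|^2=\mathbf a^T\Sigma\mathbf a/\theta_2$.

Put $d=t+2\|\mathbf w\|$, so that $\|\Delta\|_F\le d$. Then $d^2=O_P(\omega/\sqrt n)$, and in particular $d=O_P(\omega)$. By (9) and $\omega=o(\delta^3)$,

$$
d/\eta^2=o_P(1),\qquad d^2/\eta^3=o_P(n^{-1/2}). \tag{15}
$$

Mark with a tilde the quantities built from $H+\Delta$. By F1, $|\tilde\eta-\eta|\le\delta d/\sqrt{n-K}$, so $\tilde\eta/\eta\to1$ in probability. The gradient of $\operatorname{Re}(x+i\eta)^{-1}$ in $(x,\eta)$ has norm at most $\eta^{-2}$. Using F1 again,

$$
\sup_x|\tilde f(x)-f(x)|+\big|\tilde V^{1/2}-V^{1/2}\big|
=O_P\!\left(\frac{d}{\eta^2\sqrt n}\right)=o_P(n^{-1/2}). \tag{16}
$$

It follows that

$$
T=-\frac2n\sum_k\operatorname{Re}\,\mathbf u^T\tilde R(h_k+i\eta)\mathbf u+o_P(n^{-1/2}).
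$$

At each point $h_k+i\eta$, expand $\tilde R=R+R\Delta R+R\Delta\tilde R\Delta R$. The last term has norm at most $d^2/\eta^3$. The middle term gives

$$
\mathbf u^TR\Delta R\mathbf u=t(\mathbf u^TR\mathbf u)^2+2(\mathbf u^TR\mathbf u)(\mathbf w^TR\mathbf u).
$$

Conditionally on $X$, F4 and $\mathbb E\,\mathbf u\mathbf u^T=I/n$ give

$$
\mathbb E|\mathbf u^TR\mathbf u-g_n|^2\le\frac{2}{n\eta^2},\qquad
\mathbb E|\mathbf w^TR\mathbf u|^2\le\frac{\|\mathbf w\|^2}{n\eta^2}.
$$

Thus the middle term differs from $t\,g_n^2$ by $O(d/(\eta^2\sqrt n))$ in conditional $L^1$, uniformly in $k$. Averaging over $k$ and using (15),

$$
T=\mathbf u^Tf(H)\mathbf u+tD+o_P(n^{-1/2}).
$$

By (14), $D$ is bounded away from zero in probability, so the error can be absorbed into the signal:

$$
\sqrt{n/2}\;T=\sqrt{n/2}\;\mathbf u^Tf(H)\mathbf u+(\gamma+o_P(1))\,D . \tag{17}
$$

### Step 6. The power

Antisymmetry gives $\sum_kf(h_k)=0$, and $|f|\le1/\eta$. The same statements hold with tildes. We condition on $X$ and consider two events.

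On $\{V\ge\delta\}$, we have

$$
\frac{\max_kf(h_k)^2}{nV}\le\frac1{n\eta^2\delta}=o_P(1).
$$

By F4, the first term on the right of (17), divided by $\sqrt V$, is asymptotically standard normal. By F4 and (16), the threshold multiplied by $\sqrt{n/2}$ equals $\sqrt V(c_\beta+o_P(1))$. By (14), $D/\sqrt V\ge1-\kappa-o_P(1)$. The conditional power is therefore at least $F((1-\kappa)\gamma-c_\beta)-o_P(1)$.

On $\{V<\delta\}$, F4, (16) and Chebyshev's inequality show that both the first term of (17) and the rescaled threshold are $o_P(1)$. The signal $\gamma D$ stays bounded away from zero, so the conditional power tends to one.

Taking expectations proves (4). ∎

## Appendix 3: Proofs of Corollary 1 and Theorem 2

### Proof of Corollary 1

Put $\lambda_*=\sqrt{\theta_2/M}$. Form $\mathbf a_1$ from $\mathbf a$ by deleting its coordinates along those eigenvectors $j\le K$ for which $\lambda_j>\lambda_*$. The Kullback–Leibler divergence of $\mathcal N(0,\lambda+\alpha)$ from $\mathcal N(0,\lambda)$ is at most $\alpha^2/(4\lambda^2)$. The two laws of the data thus have divergence at most

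$$
K\alpha^2/(4\lambda_*^2)=O(K/M)\to0 .
$$

By Pinsker's inequality, we may replace $\mathbf a$ by $\mathbf a_1$.

We have $\|\mathbf a_1\|^2/\sqrt{2\theta_2}\to\gamma$ in probability. By Cauchy–Schwarz,

$$
\mathbb E\,\mathbf a_1^T\Sigma\mathbf a_1\le\alpha(K\lambda_*+\theta_1)\le2\alpha\sqrt{M\theta_2}=O(\theta_2/\sqrt M).
$$

Hence $\omega=O_P(L^{-1/2}+\sqrt{L/M})=o_P(\delta^3)$. Theorem 1 holds along every admissible deterministic sequence, so it applies conditionally on $\mathbf a_1$, outside events of vanishing probability. ∎

### Proof of Theorem 2

Multiplying the data by the invertible matrix $(\Phi\Phi^T)^{-1/2}$, we may assume that $\Phi\Phi^T=I$. Then $\Sigma=A_1A_1^T+\sigma^2I_M$, where $A_1=\Phi A$ ranges over all $M\times K$ matrices. The compressed anomaly is $\mathcal N(0,\alpha I_M)$ with $\alpha=\mathcal E/N$. Since $\theta_2=(M-K)\sigma^4$, we have $M\alpha/\sqrt{2\theta_2}\to\gamma$.

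*Attainment.* If $0<\kappa<1$, then $L=o(M)$, and Lemma 1 and Corollary 1 apply. If $\kappa=0$, they apply after keeping only $\min(L,\lceil\sqrt{KM}\rceil)$ training snapshots. If $\kappa\ge1$, raise an alarm with probability $\beta$ regardless of the data.

*Impossibility.* Draw the entries of $A_1$ independently from $\mathcal N(0,\Lambda\sigma^2)$. Any admissible detector has average false alarm rate at most $\beta$, and its worst-case power is at most its average power.

Write the normal traffic as $A_1Z^T+\sigma\Xi$, where $Z\in\mathbb R^{n\times K}$ and $\Xi\in\mathbb R^{M\times n}$ are standard Gaussian. Reveal $Z$ to the detector. Given $Z$, the $M$ rows of $Y$ are independent centered Gaussian vectors. Their covariance is $C=\sigma^2(I+\Lambda ZZ^T)$ under normal traffic and $C+\alpha\mathbf e_n\mathbf e_n^T$ under the anomaly.

After multiplication by $C^{-1/2}$, these two laws differ only in the variance of one direction. That variance is $1$ or $1+\alpha h/\sigma^2$, where

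$$
h=\mathbf e_n^T(I+\Lambda ZZ^T)^{-1}\mathbf e_n .
$$

As $\Lambda\to\infty$, $h$ tends to the squared distance from $\mathbf e_n$ to the column space of $Z$. By F4 this limit has mean $(1-K/n)_+$ and variance at most $2/n$. Choose $\Lambda$ to grow fast enough that $h\to(1-\kappa)_+$ in probability.

By the Neyman–Pearson lemma, the best conditional test thresholds a statistic distributed as $\chi^2_M$ under normal traffic and as $(1+\alpha h/\sigma^2)\chi^2_M$ under the anomaly. By the central limit theorem, its power at level $b$ converges in probability to

$$
\psi(b)=F\big((1-\kappa)_+\gamma+F^{-1}(b)\big).
$$

The convergence is uniform on $[0,1]$, because the power functions are monotone and $\psi$ is continuous.

Let $b(Z)$ be the conditional false alarm rate of the given detector, so that $\mathbb Eb(Z)\le\beta$. Since $\psi$ is increasing and concave, the average power is at most

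$$
\mathbb E\psi(b(Z))+o(1)\le\psi(\beta)+o(1).\qquad∎
$$

## Appendix 4: An Inequality for Arbitrary Spectra

The following deterministic lemma lets the bandwidth tend to zero without any control of the eigenvalues at small scales.

**Lemma 2.** *Let $h_1,\dots,h_n$ be real, let $\eta>0$, and put $g_n(z)=\frac1n\sum_k(z-h_k)^{-1}$ and $f(x)=2\operatorname{Re}g_n(x+i\eta)$. Define $V$ and $D$ as in Step 4. For every $\varepsilon>\eta/2$,*

$$
2D-V\ \ge\ \Big(1-\frac{\eta}{2\varepsilon}\Big)^3\,\frac4{3\pi}\int_{\mathbb R}|\operatorname{Im}g_n(x+i\varepsilon)|^3dx .
$$

*Proof.* The quantity $2D-V$ is the average of $4(\operatorname{Im}g_n)^2-8(\operatorname{Re}g_n)^2$ over the points $h_k+i\eta$. With $p=h_k-h_l$, $q=h_j-h_k$ and $r=h_l-h_j$, this gives

$$
2D-V=\frac4{n^3}\sum_{j,k,l}\frac{(\eta^2+2pq)(r^2+\eta^2)}{(p^2+\eta^2)(q^2+\eta^2)(r^2+\eta^2)} .
$$

The three cyclic shifts of the numerator add up to

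$$
3\eta^4+\eta^2(p+q+r)^2+2pqr(p+q+r)=3\eta^4 .
$$

We may therefore replace the numerator by $\eta^4$.

Let $P_\eta(x)=\eta/(\pi(x^2+\eta^2))$ be the Poisson kernel and put $k_j=P_{\eta/2}(\cdot-h_j)$. Then $\langle k_j,k_l\rangle=P_\eta(h_j-h_l)$. For the positive finite-rank operator $\mathcal A=\frac1n\sum_jk_j\otimes k_j$ on $L^2(\mathbb R)$, we obtain

$$
2D-V=4\pi^3\eta\,\operatorname{tr}\mathcal A^3 . \tag{18}
$$

Put $b=\varepsilon-\eta/2$. For $x\in\mathbb R$ and $t>0$, the function

$$
\varphi_{x,t}(y)=\sqrt{b/\pi}\;\frac{e^{ity}}{y-x+ib}
$$

is a unit vector in the Hardy space of the upper half-plane. The Poisson formula gives $|\langle\varphi_{x,t},k_j\rangle|=|\varphi_{x,t}(h_j+i\eta/2)|$. Hence

$$
\langle\varphi_{x,t},\mathcal A\varphi_{x,t}\rangle=\frac{b}{\pi\varepsilon}\,e^{-t\eta}\,|\operatorname{Im}g_n(x+i\varepsilon)| .
$$

The unit eigenfunctions of $\mathcal A$ may be chosen real. Such a function $e$ has a Hardy projection $e_+$ of squared norm $1/2$. Plancherel's theorem in $t$ gives

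$$
\iint_{t>0}|\langle e,\varphi_{x,t}\rangle|^2\,dx\,dt
=\iint_{t>0}|\langle e_+,\varphi_{x,t}\rangle|^2\,dx\,dt\le2\pi\|e_+\|^2=\pi .
$$

Summing over the eigenfunctions and applying Jensen's inequality,

$$
\pi\operatorname{tr}\mathcal A^3
\ge\iint_{t>0}\langle\varphi_{x,t},\mathcal A^3\varphi_{x,t}\rangle\,dx\,dt
\ge\iint_{t>0}\langle\varphi_{x,t},\mathcal A\varphi_{x,t}\rangle^3\,dx\,dt
=\frac{(b/\varepsilon)^3}{3\pi^3\eta}\int|\operatorname{Im}g_n(x+i\varepsilon)|^3dx .
$$

Combining this with (18) proves the lemma. ∎
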